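# Kernel Quantile Discrepancies at the Parametric Rate in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel quantile discrepancies (KQDs) compare distributions through the quantiles of random functions in a reproducing kernel Hilbert space (RKHS). They were proposed as a cheap alternative to the maximum mean discrepancy (MMD). However, the error bound for their estimator is only $1/\sqrt{\log n}$ at near-linear cost, and reaches $n^{-1/2}$ only at quadratic cost. We show that this trade-off is unnecessary. For the Gaussian KQD, we construct an estimator that (i) attains the optimal rate $n^{-1/2}$ up to logarithms; (ii) runs in near-linear time; and (iii) works for every bounded kernel, with no assumption on the dimension, the eigenvalue decay or the two distributions. The main tool simulates adaptively chosen noisy values of a Gaussian function whose covariance is known only through samples, at a cost polylogarithmic in the inverse of the total variation error.

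## 1. Introduction

Kernel distances between distributions can be defined on almost any space and estimated from $n$ points at the dimension-free rate $n^{-1/2}$. Their drawback is cost. The standard estimator of the MMD evaluates the kernel on all pairs of points (Gretton et al., 2012), and cheaper versions give up accuracy or assume additional structure.

Naslidnyk et al. (2025) proposed another route. Their *Gaussian expected kernel quantile discrepancy (e-KQD)* compares the quantiles of two distributions along a random RKHS direction. It is a probability metric under weaker conditions than the MMD, and a near-linear approximation of it performed well in their tests. Their statistical and computational guarantees, however, hold in different regimes. With $l$ directions the error bound is $l^{-1/2}+n^{-1/2}$, whereas the near-linear algorithm takes $l=\log n$. That algorithm also draws its directions from the wrong measure, because it replaces the covariance operator by an estimate based on $\log n$ points. This leaves open whether the discrepancy can be computed to statistical accuracy in about the time it takes to read the data.

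We show that it can. Firstly, Theorem 1 gives a confidence interval for the $p$-th power of the Gaussian e-KQD, for any $p\ge1$, with expected length $\tilde O(n^{-1/2})$ and cost $\tilde O(n)$. For kernels with unit diagonal, the constants do not depend on the kernel, the space or the distributions. The result is optimal up to logarithms, and yields a near-linear two-sample test with optimal separation in e-KQD.

Secondly, Theorem 2 shows how to work with the exact Gaussian measure without knowing its covariance. It simulates $D$ noisy values of a random direction at a cost of $\tilde O(D^2)$ per round of queries. This budget determines their covariance matrix only coarsely, yet the simulation error can be any inverse power of $D$. The reason is an identity, Proposition 2, that converts sampling error into Gaussian noise of a prescribed covariance.

Finally, Section 4 writes the discrepancy as the probability of an event, and estimates that probability by spending precision only on the directions and data points that need it.

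## 2. Background

### 2.1 Kernel Quantile Discrepancies

Let $k$ be a kernel on $\mathcal X$ with RKHS $\mathcal H$ and feature map $\psi(x)=k(x,\cdot)$. For a distribution $P$ and a function $u$, write $\rho^\alpha_{u\#P}=\inf\{t:P(u\le t)\ge\alpha\}$. Given a reference distribution $\xi$ on $\mathcal X$, set
$$C=\mathbb E_{z\sim\xi}[\psi(z)\otimes\psi(z)],\qquad f\sim\mathcal N(0,C),\qquad u=f/\|f\|_{\mathcal H}.$$
We call draws from $\xi$ *landmarks*. For $p\ge1$ and a distribution $\nu$ on $[0,1]$, our target is
$$\Theta=\text{e-KQD}_p^p(P,Q)=\mathbb E_u\int_0^1\big|\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}\big|^p\,\nu(\mathrm d\alpha).$$
For uniform $\nu$, this is the $p$-th power of a kernel sliced Wasserstein distance. The estimator of Naslidnyk et al. (2025) uses $l$ directions, $m$ landmarks and $n$ data points, at a cost of order at least $lmn$. Their error bound is for $p=1$ and treats the directions as exact.

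### 2.2 Fast Estimation

**Probability metrics.** Incomplete U-statistics trade power for time (Schrab et al., 2022). Thinning gives near-linear MMD tests under conditions on tails or eigenvalues (Domingo-Enrich et al., 2023; Carrell et al., 2025). Subquadratic minimax procedures over smoothness classes are known for kernel tests (Choi and Kim, 2024; Choi et al., 2026) and for sliced Wasserstein estimation (arXiv:2612.26989). Replacing the average over $u$ by a supremum gives a distance that is NP-hard to compute for $p=2$ (Wang et al., 2025).

**Techniques we build on.** Section 4 adapts the adaptive multilevel nested simulation of Giles and Haji-Ali (2019). That method assumes cheap unbiased evaluations of the inner function, which are unavailable here.

Proposition 2 combines the Poisson product formula used in exact simulation (Beskos et al., 2006) with the idea of deducting minibatch covariance from injected noise (Ahn et al., 2012). The deduction alone corrects only the second cumulant, while our identity corrects all of them. Chen et al. (2026) obtain high accuracy from stochastic queries in a different way, through rejection sampling.

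We also use ridge leverage sampling (Musco and Musco, 2017; Rudi et al., 2018) with randomly projected scores (Spielman and Srivastava, 2011), random pivoting (Chen et al., 2025), recursive preconditioning (Dereziński and Sidford, 2025), and the exactness for Gaussians of the Langevin scheme of Leimkuhler and Matthews (2013).

## 3. Estimation at Near-Linear Cost

We work with real arithmetic. An arithmetic operation, a kernel evaluation, a uniform or Gaussian random number, and a draw from $P$, $Q$ or $\xi$ each cost one unit. The notation $\tilde O$ hides a fixed power of $\log(n/\delta)$ and a constant depending only on $p$.

**Assumption 1.** The kernel is measurable, $\mathcal H$ is separable, $k(x,x)\le1$ for all $x$, and $C\neq0$.

**Assumption 2.** The measure $\nu$ has a density bounded by $C_\nu$.

### 3.1 Estimating the Discrepancy

**Theorem 1 (Parametric Rate in Near-Linear Time).** *Under Assumptions 1 and 2, for every $n\ge4$ and $\delta\in(0,1)$, an algorithm of cost $\tilde O(n)$ returns an interval $I$ such that*
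$$\Pr(\Theta\in I)\ge1-\delta,\qquad \mathbb E\,|I|=\tilde O\Big(\frac{C_\nu}{\sqrt{n\operatorname{tr}C}}\Big).$$

The proof is in Appendix B.5. Here $\operatorname{tr}C=\mathbb E_\xi k(z,z)$, which equals one for Gaussian, Laplacian and Matérn kernels of any bandwidth, and for normalised kernels on graphs or strings. The reference measure may be $(P+Q)/2$, and any of the three measures may be empirical. After dividing $n$ by a polylogarithmic factor, the algorithm uses at most $n$ observations from each.

**Two-sample testing.** Take $p=1$ and reject $P=Q$ when $0\notin I$. This test has level $\delta$. By Markov's inequality, its power is at least $0.9-\delta$ whenever $\text{e-KQD}_1(P,Q)\ge10\,\mathbb E|I|$. Up to logarithms, no amount of computation improves the dependence on $n$ for either estimation or testing.

**Proposition 1 (Optimality).** *Fix $k$ and $\xi$, let $\nu$ be uniform, and suppose $c=\mathbb E|u(x)-u(y)|^p>0$ for some $x,y$. There are two pairs of distributions, one with $P=Q$ and one with $\Theta=c/(8\sqrt n)$, whose samples of size $n$ are within total variation distance $1/4$.*

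### 3.2 Sampling from the Gaussian Measure

A *query* $(x,h)$ to $f$ returns $f(x)+h\varepsilon$, where $\varepsilon$ is an independent standard Gaussian. Queries are made in rounds, and each round may depend on earlier answers.

**Theorem 2 (Simulation of a Gaussian Direction).** *Let Assumption 1 hold. Suppose a procedure makes at most $D$ queries $(x_i,h_i)$ to $f\sim\mathcal N(0,C)$, with $\sum_ih_i^{-2}\le D^2$. Using only landmarks and kernel evaluations, its whole transcript can be simulated within total variation distance $\delta$, at cost $D^2\operatorname{polylog}(D/\delta)$ per round.*

The proof, in Appendix B.3, reduces Gaussian conditioning to products with the unknown covariance matrix. Each product is an expectation over a landmark. The next result returns such an expectation with an error whose law is known.

**Proposition 2 (Gaussian Noise from a Poisson Sample).** *Let $v_1,\dots,v_N$ be the points of a Poisson process in $\mathbb R^d$, with $\mathbb EN=m$ and $\mathbb E\sum_jv_j=\mu$. Let $B\succ0$ and $L\ge\max(1,2\log m)$, and let $\mathcal G$ be the event $L\sum_jv_jv_j^\top\preceq B/2$. Draw independent $\lambda_j$ with density $1+(\lambda/L)\mathbf 1\{|\lambda|\le L\}$ with respect to $\mathcal N(0,L)$. On $\mathcal G$, set*
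$$X=\sum_j\lambda_jv_j+\mathcal N\Big(0,\;B-L\sum_jv_jv_j^\top\Big),$$
*and define $X$ arbitrarily otherwise. Then*
$$\mathrm{TV}\big(X,\mathcal N(\mu,B)\big)\lesssim me^{-L/2}+\Pr(\mathcal G^c)^{1/4}\Big(1+\mathbb E\sum_jv_j^\top B^{-1}v_j\Big)^{1/2}.$$

The event $\mathcal G$ constrains only an operator norm. The sampling error must be small in each direction, but its total size over all directions may be large. This is why $\tilde O(D)$ well-chosen landmarks suffice for each product.

## 4. The Estimator

**The discrepancy as a probability.** For $p=1$, let $s=t$ be uniform on $[-2,2]$. For $p>1$, let $(s,t)$ have density $4^{-p}p(p-1)(t-s)^{p-2}$ on $-2\le s<t\le2$. Both marginal densities are at most $p/4$. For $y,y'\in[-2,2]$, we have $\Pr(y'\le s,\ t<y)=4^{-p}(y-y')_+^p$.

Draw $\alpha\sim\nu$ independently and fix a scale $R\ge\|f\|_{\mathcal H}/2$, so that $|f/R|\le2$. The event
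$$E=\{P(f\le Rt)<\alpha\le Q(f\le Rs)\}$$
says that $Rt<\rho^\alpha_{f\#P}$ and $\rho^\alpha_{f\#Q}\le Rs$. Hence
$$\Pr(E\mid f,R)=\Big(\frac{\|f\|_{\mathcal H}}{4R}\Big)^p\int_0^1\big(\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}\big)_+^p\,\nu(\mathrm d\alpha).\tag{1}$$
We will choose $R$ so that $R^{-p}$ is essentially unbiased for $\|f\|_{\mathcal H}^{-p}$. Then $\Theta$ is recovered from $\Pr(E)$ and the same probability with $P$ and $Q$ exchanged.

**Estimating a probability.** Suppose an event concerns a random object, and tests $T_0,\dots,T_{J-1}$ of increasing cost answer *yes*, *no* or *undecided*. We regard the randomness of all tests as part of the object.

> **Algorithm 1: Sieve of depth $J$**
>
> 1. Draw $4^J$ independent objects with equal weights, of total $W_0=1$. Set the tally to $0$.
> 2. For $j=0,\dots,J-1$:
>    - Apply $T_j$ to the active objects. Add the weight of those answering *yes* to the tally, and remove all decided objects.
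>    - Let $W_{j+1}$ be the remaining weight. If more than $4^{J-j-1}$ objects remain, keep a uniformly random subset of that size and divide $W_{j+1}$ equally among them.
> 3. Return the interval $\text{tally}\pm2\sqrt L\sum_{j=0}^J2^{j-J}W_j$.

**Proposition 3 (Accuracy of the Sieve).** *Let $L\ge1$. Suppose the probability that an object receives any wrong answer is at most $\epsilon$. Let $\mu_j$ be the probability that $T_0,\dots,T_{j-1}$ are all undecided. The interval misses the probability of the event with probability at most $4^J\epsilon+2(J+1)e^{-2L}$, and its expected length is $4\sqrt L\,2^{-J}\sum_{j=0}^J2^j\mu_j$.*

If $T_j$ costs $\tilde O(4^j)$ and $\mu_j=\tilde O(2^{-j})$, the sieve has cost $\tilde O(4^J)$ and error $\tilde O(2^{-J})$. We nest two sieves. The outer one runs over directions and tests $E$. Each of its tests runs an inner sieve over data points, to locate the two distribution functions in $E$.

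An inner sieve of accuracy $1/D$ examines $D^2$ points. All but $O(D)$ of them are handled by explicit approximations of $f$, and the rest fit the budget of Theorem 2. No density assumption on $P$ or $Q$ is needed, because the thresholds $s$, $t$ and $\alpha$ are random.

## 5. Discussion and Future Work

Up to logarithms, the Gaussian e-KQD costs no more time to estimate than it needs samples. The averages over directions, landmarks and data together cost as much as a single Monte Carlo average.

The result is theoretical. We have not optimised the powers of the logarithm, analysed finite precision or run experiments. For $p>1$, the rate concerns the $p$-th power. Its root has the same rate when $\Theta$ is bounded away from zero, and rate $n^{-1/(2p)}$ in general, which Proposition 1 shows to be sharp. Natural next steps are a practical implementation and an extension to conditional distributions.

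---

# Supplementary Material

Appendix A collects auxiliary results, and Appendix B proves the statements of the main text.

## A. Auxiliary Results

**Conventions.** Put $L=\lceil c_0\log(n/\delta)\rceil$, with $n=\max(D,4)$ when Theorem 2 is considered on its own. A quantity is *polynomial* if it is $(nL)^{O(1)}$, and *negligible* if it is $(nL)^{O(1)}e^{-\Omega(L)}$. A statement holds *with high probability* (w.h.p.) if it fails with negligible probability. All dimensions and numbers of steps below are polynomial. For $c_0$ large enough, the negligible terms therefore sum to at most $\delta/n$.

A *fresh* landmark is one independent of everything else. By Markov's inequality, if a property holds w.h.p. at a fresh landmark, then w.h.p. the set of landmarks violating it has negligible measure. The algorithm aborts if it exceeds its cost bound.

**Operator concentration.** We use the following case of Bernstein's inequality with intrinsic dimension (Minsker, 2017). Let $X_j\succeq0$ be independent operators with $\|X_j\|\le1/M$, where $M\ge1$. If $\sum_j\mathbb EX_j\preceq I$ has trace at most $d$, then
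$$\Pr\Big(\big\|\textstyle\sum_j(X_j-\mathbb EX_j)\big\|>\tfrac1{20}\Big)\lesssim(1+d)e^{-\Omega(M)}.\tag{2}$$
The bound also holds for sums over a finite Poisson process, by passing to the limit from binomial processes.

### A.1 Linear Algebra

If $x\sim\mathcal N(0,B)$ and $B/2\preceq B'\preceq3B/2$, then
$$(B'B^{-1})^{1/2}x\sim\mathcal N(0,B'),\tag{3}$$
because $(B'B^{-1})^{1/2}=B^{1/2}(B^{-1/2}B'B^{-1/2})^{1/2}B^{-1/2}$. The binomial series evaluates (3) to negligible error with $O(L)$ products and solves.

**Lemma 1.** *Let $A$ be a given matrix with at most $D$ rows and columns and nuclear norm $\|A\|_*\le D$. With high probability, the following can be done to negligible error at cost $\tilde O(D^2)$.*

*(a) Solve a linear system in $I+AA^\top$.*

*(b) If $A\succeq0$, draw from $\mathcal N(0,I+A)$ conditionally on any given coordinates.*

*Proof.* (a) Pad $A$ to a square matrix and round $D$ up to a power of two. Let $\Omega$ apply random signs and the orthogonal Hadamard transform, then sample $D'$ rows uniformly and rescale by $\sqrt{D/D'}$. This costs $O(D\log D)$ per vector.

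Suppose $\|Z\|\le1$ and $\|Z\|_F^2\le d$. After the transform, the rows of $Z$ have squared norms $O((d+L)/D)$ w.h.p., by concentration of convex Lipschitz functions of signs, as in Tropp (2011). By (2), $\|Z^\top(\Omega^\top\Omega-I)Z\|\le1/2$ w.h.p. once $D'$ exceeds a large multiple of $L(d+L)$.

Let $q$ be a power of two, $D'=D/q$ and $\lambda=(c_1Lq)^2$, with $c_1$ a large constant. If $D'=O(L^2)$, precompute the inverse directly. Otherwise, put $A_1=A\Omega_1^\top$ and $A_2=\Omega_2A_1$, with independent sketches.

Applying the sketch bound to individual singular vectors gives $\|A_1\|_*\le2D$ and $\|A_2\|_*\le4D$. Next apply it to $Z=A^\top(\lambda I+AA^\top)^{-1/2}$, for which $\|Z\|_F^2\le\|A\|_*/\sqrt\lambda$, and likewise to $A_1(\lambda I+A_1^\top A_1)^{-1/2}$. Within factors of two in the semidefinite order,
$$\lambda I+A_1A_1^\top\approx\lambda I+AA^\top,\qquad \lambda I+A_2^\top A_2\approx\lambda I+A_1^\top A_1.$$

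The matrix $A_2^\top/\sqrt\lambda$ has size $D'$ and nuclear norm at most $D'$, so we can recurse on it. With the resulting preconditioner, $O(L)$ Richardson steps invert $\lambda I+A_1^\top A_1$. Woodbury's identity then inverts $\lambda I+A_1A_1^\top$, losing a polynomial factor in accuracy. This last matrix preconditions $I+AA^\top$ with condition number $O(\lambda)$, so $O(L\sqrt\lambda)$ Chebyshev steps finish the solve. Each approximate inverse here is a fixed symmetric linear operator.

The cost of a solve satisfies
$$\mathrm{cost}(D)\le c_2L^3q\,\big(D^2+\mathrm{cost}(D/q)\big).$$
Taking $q$ between $2c_2L^3$ and $4c_2L^3$ gives $\mathrm{cost}(D)\le2c_2L^3qD^2$ by induction. Forming all the sketches costs $\tilde O(D^2)$.

(b) Since $I+A^2\preceq(I+A)^2\preceq2(I+A^2)$, part (a) lets us apply $(I+A)^{-1}=(I+A)(I+A)^{-2}$. The same holds for $tA$ with $t\le1$. Apply (3) along the matrices $I+tA$, moving from $t=0$ to $t=1/(2D)$ and then to $t=1$ by factors of at most $3/2$. This gives $x\sim\mathcal N(0,B)$, where $B=I+A$. To condition on the first block being $y_1$, return $x_2+B_{21}B_{11}^{-1}(y_1-x_1)$. ∎

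We treat these computations as exact from now on. Their errors either perturb a Gaussian law whose covariance has polynomially bounded inverse, which changes total variation negligibly, or are absorbed in the bound of Lemma 2.

### A.2 Compressing a Gaussian Function

**Lemma 2.** *Let $w$ be a centred Gaussian element of $\mathcal H$ with covariance at most $TC_\pi$, where $C_\pi=\mathbb E_\pi[\psi\otimes\psi]$ for a distribution $\pi$. Independently draw $z_{1:m}\sim\pi$ and $\varepsilon\sim\mathcal N(0,I_m)$. Let $K$ be the Gram matrix of $z_{1:m}$, let $\sigma^2\le T/m$, and set*
$$\hat w(x)=k(x,z_{1:m})\,K(I+K^2)^{-1}\big(w(z_{1:m})+\sigma\varepsilon\big).$$
*For each $x$, w.h.p. $|\hat w(x)-w(x)|\lesssim L\sqrt{T/m}$. Given the noisy values, constructing $\hat w$ costs $\tilde O(m^2)$, and each evaluation costs $O(m)$.*

*Proof.* Let $\Pi=\sum_j\psi(z_j)\otimes\psi(z_j)$. Conjugating its summands by $(mC_\pi+LI)^{-1/2}$ and applying (2) gives $mC_\pi\preceq2\Pi+LI$ w.h.p. The noiseless part of $\hat w$ is $\Pi^2(I+\Pi^2)^{-1}w$. Given $z_{1:m}$, the error is therefore a centred Gaussian with covariance at most
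$$\frac Tm\,(2\Pi+LI+\Pi^3)(I+\Pi^2)^{-2}\preceq O(LT/m)\,I.$$
A Gaussian tail bound gives the error estimate. The cost follows from Lemma 1, since $\|K\|_*\le m$. ∎

### A.3 Sampling with Noisy Products

**Lemma 3.** *Let $H\succ0$, $\frac34H\preceq\Gamma\preceq\frac54H$ and $c\in[0,1]$. Let $\theta_j=\max(\theta_*,2^{-j}\theta_0)$, where $\theta_0\ge\max(\theta_*,|H^{1/2}x^*|)$ and $\theta_0/\theta_*$ is polynomial. Starting from $x_0=0$, iterate*
$$x_{j+1}=x_j-H^{-1}G_j,\qquad G_j\sim\mathcal N\big(\Gamma(x_j-x^*),\ \theta_j^2(H+c\Gamma)\big).$$
*Then $x_j-x^*$ is Gaussian with second moment matrix at most $36\theta_j^2H^{-1}$. After $O(L)$ steps, $(x_j+x_{j+1})/2$ is within negligible total variation distance of*
$$\mathcal N\big(x^*,\ \tfrac12\theta_*^2(\Gamma^{-1}+cH^{-1})\big).$$

*Proof.* Choose coordinates in which $H=I$ and $\Gamma$ is diagonal. Let $r_j^2$ be the operator norm of the second moment matrix. Then $r_{j+1}\le r_j/4+3\theta_j/2$, so $r_j\le6\theta_j$ by induction.

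Once $\theta_j=\theta_*$, a coordinate with eigenvalue $\gamma$ is an autoregression with coefficient $1-\gamma\in[-\frac14,\frac14]$. Its stationary variance is $\theta_*^2(1+c\gamma)/(\gamma(2-\gamma))$. Averaging consecutive terms multiplies this by $(2-\gamma)/2$, which gives the stated variance. The means and variances converge geometrically, and hence so does the Gaussian law in total variation. ∎

### A.4 Removing the Leading Directions

For a subspace $\mathcal V\subset\mathcal H$, let $\psi^\perp(z)$ be the component of $\psi(z)$ orthogonal to $\mathcal V$. Write $\beta(z)=\|\psi^\perp(z)\|_{\mathcal H}$ and $b^2=\mathbb E_\xi\beta(z)^2$.

**Lemma 4.** *At cost $\tilde O(n)$, one can find $\mathcal V$ spanned by at most $L^2$ landmark features such that, for an independent $f\sim\mathcal N(0,C)$, w.h.p.*
$$b^2\le2\|f\|_{\mathcal H}^2+1/n.$$

*Proof.* Start from $\mathcal V=\{0\}$ and repeat the following step $L^2$ times. Draw up to $Ln$ landmarks, accept each with probability $\beta(z)^2$, and add the first accepted feature, if any, to $\mathcal V$. By Gram–Schmidt, each value of $\beta$ costs $\tilde O(1)$. While $b^2>1/n$, some landmark is accepted w.h.p.

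Let $C^\perp=\mathbb E[\psi^\perp\otimes\psi^\perp]$. An accepted landmark has law $\beta^2\xi/b^2$, so it reduces $b^2$ by $\operatorname{tr}((C^\perp)^2)/b^2$ in expectation. As long as $b^2>1/n$ and $\operatorname{tr}((C^\perp)^2)>b^4/L$, each step thus contracts $b^2$ by $1-1/L$ in expectation. By Markov's inequality, w.h.p. one of these two conditions fails at some step.

If the first fails, the claim holds at that step. If the second fails, apply the bound
$$\Pr\Big(\sum_ic_i\varepsilon_i^2\le\sum_ic_i-2|c|\sqrt x\Big)\le e^{-x},\qquad c_i\ge0,$$
of Laurent and Massart (2000) to the eigenvalues of $C^\perp$. It gives $\|f\|_{\mathcal H}^2\ge b^2/2$ except with probability $e^{-L/16}$. Later steps only decrease $b$. ∎

## B. Proof of Theoretical Results

### B.1 Proof of Proposition 1

Let $P_\theta=(\frac12+\theta)\delta_x+(\frac12-\theta)\delta_y$ and $Q=P_0$. The two quantile functions differ by $|u(x)-u(y)|$ on an interval of length $\theta$ and agree elsewhere, so $\Theta=c\theta$. Since $\mathrm{KL}(P_\theta\|P_0)\le4\theta^2$, Pinsker's inequality gives the result for $\theta=1/(8\sqrt n)$. ∎

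### B.2 Proof of Proposition 2

Write $\|\cdot\|_1$ for the total variation norm of a signed measure, and put $\epsilon=e^{-L/2}$. Let $\sigma$ be the signed measure with density $1+\lambda/L$ with respect to $\mathcal N(0,L)$. It is within $\epsilon$ of the law of $\lambda_j$ in this norm, and
$$\int e^{i\theta\lambda}\sigma(\mathrm d\lambda)=(1+i\theta)e^{-L\theta^2/2}.\tag{4}$$

Give the points independent uniform arrival times $t_j\in[0,1]$. Let $M_t$ be the signed measure with Fourier transform
$$\widehat M_t(w)=\exp\Big(i(1-t)w^\top\mu-\tfrac12w^\top Bw\Big)\prod_{t_j\le t}(1+iw^\top v_j).$$
The Poisson product formula gives
$$\mathbb E\prod_{t<t_j\le t'}(1+iw^\top v_j)=e^{i(t'-t)w^\top\mu}.$$
Thus $\widehat M_t(w)$ is a martingale. It is dominated by the integrable variable $\prod_j(1+|w^\top v_j|)$.

Let $\tau$ be the first time that $L\sum_{t_j\le t}v_jv_j^\top\preceq B/2$ fails, with $\tau=1$ on $\mathcal G$. On $\mathcal G$, (4) shows that $M_\tau$ is the conditional law of $X$ with the law of each $\lambda_j$ replaced by $\sigma$. The two measures differ in norm by at most $(1+\epsilon)^N-1$, whose mean is $O(m\epsilon)$.

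On $\mathcal G^c$, let $v$ be the point arriving at time $\tau$. Use (4) for all earlier points. The remaining factor is $1-\partial_v$ applied to a Gaussian density with covariance at least $B/2$. Hence
$$\|M_\tau\|_1\le(1+\epsilon)^N\Big(1+\sqrt{2v^\top B^{-1}v}\Big).$$
We have $\mathbb E(1+\epsilon)^{4N}=O(1)$ because $m\epsilon\le1$. Hölder's inequality with exponents $4,4,2$ now bounds $\mathbb E[(1+\|M_\tau\|_1)\mathbf 1_{\mathcal G^c}]$ by a constant times the second term of the proposition. We may assume that term is finite. Optional stopping and uniqueness of Fourier transforms then give $\mathbb EM_\tau=M_0=\mathcal N(\mu,B)$, which completes the proof. ∎

### B.3 Proof of Theorem 2

To normalise $f$ later, we prove a stronger statement. Fix $\mathcal V$ as in Lemma 4. A *probe* at level $h$ returns a draw from $\mathcal N(0,\|f\|_{\mathcal H}^2+b^2+h^2)$, independently given $f$. Probes count as queries in both bounds of the theorem. If probes are used, we require that there are $\tilde O(1)$ probes and rounds, and that w.h.p. every probe has $h\ge b/5$. We show that a round costs $\tilde O(D^2)$, where $D$ need only bound the queries made up to the end of that round.

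**Step 1: the law of the answers.** Attach independent standard Gaussian marks $\eta_1,\eta_2,\dots$ to each landmark, and let $\bar\xi$ be the law of a marked landmark. Let $\mathbb W$ be an isonormal Gaussian process on $L^2(\bar\xi)$. For an orthonormal basis $(e)$ of $\mathcal H$, we can realise
$$f=\sum_e\mathbb W(e)\,e,\qquad f(x)=\mathbb W(k(x,\cdot)).$$
For each probe, let $\zeta_i=\sum_eg_{i,e}e$, with independent standard Gaussian coefficients. This series converges in $L^2(\xi)$ because $\operatorname{tr}C\le1$. Define
$$a_i(z)=\frac{k(x_i,z)}{h_i}\ \text{ for a point query},\qquad a_i(z)=\frac{\zeta_i(z)+\beta(z)\eta_i}{h_i}\ \text{ for a probe}.$$

Given $f$, the variables $\mathbb W(\zeta_i)$ and $\mathbb W(\beta\eta_i)$ are independent centred Gaussians with variances $\|f\|_{\mathcal H}^2$ and $b^2$. The answers can therefore be realised as $h_iY_i$, where $Y_i=\mathbb W(a_i)+\varepsilon_i$.

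Let $a(z)$ be the vector of these functions for all queries so far. Block 1 holds the old queries and block 2 the current ones. Put
$$\Sigma=I+\int aa^\top\mathrm d\bar\xi,\qquad \ell(z)=a(z)^\top\Sigma^{-1}a(z),$$
so that $\int\ell\,\mathrm d\bar\xi\le D$. Queries depend only on earlier answers. Given those answers and the functions $\zeta_i$, we must therefore draw
$$Y_2\sim\mathcal N\big(y^*,\ \Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}\big),\qquad y^*=\Sigma_{21}\Sigma_{11}^{-1}Y_1.\tag{5}$$

By coupling one step at a time, it suffices to bound the error of each step when all earlier steps follow their ideal laws. We use this principle throughout. Gaussian moment bounds show that w.h.p. $\int|a|^4\mathrm d\bar\xi=\tilde O(D^4)$, that $|Y_1|$ is polynomial, and that $|a(z)|^2=\tilde O(D^2)$ at a fresh landmark. In particular, a set of negligible measure contributes negligibly to $\Sigma$.

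At a fresh landmark, we also have w.h.p.
$$\big(a_1(z)^\top\Sigma_{11}^{-1}Y_1\big)^2\lesssim L(1+\ell(z)),\tag{6}$$
where $a_1$ denotes block 1. To see this, condition on $z$ and the $\zeta_i$, and whiten both vectors by the Cholesky factor of $\Sigma_{11}$, in the order of the queries. The coordinates of $Y_1$ become standard Gaussian innovations, and those of $a_1(z)$ become predictable. Their inner product is a martingale with conditionally Gaussian increments and predictable quadratic variation at most $\ell(z)$. The exponential martingale inequality and a union bound over dyadic values of that variation give (6).

**Step 2: finding the important landmarks.** Call a matrix $S$ *tractable* if it is given as $I+AA^\top$, where $A$ has $\tilde O(D)$ columns and nuclear norm $\tilde O(D)$. We can then sample $\mathcal N(0,S)$ directly, and Lemma 1 solves systems in $S$ and $S_{11}$. Suppose for now that we have a tractable $S$ with $S/3\preceq\Sigma\preceq3S$.

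Draw $\omega_1,\dots,\omega_L\sim\mathcal N(0,S^{-1})$, and set $g(z)=\max_q|\omega_q^\top a(z)|$. At a fresh landmark, w.h.p. $\ell\lesssim g^2\lesssim L\ell$. To approximate $g$ cheaply, split
$$\omega_q^\top a=w_q+w_q'+w_q''$$
into three parts.

- The part $w_q$ comes from the point queries. Since $S^{-1}\preceq I$, it is a Gaussian element of $\mathcal H$ with covariance at most $\sum_ih_i^{-2}\psi(x_i)\otimes\psi(x_i)$.
- The part $w_q'$ comes from the components of the $\zeta_i$ in $\mathcal V$. We draw these components explicitly, so $w_q'(z)$ costs $\tilde O(1)$.
- The remainder satisfies $w_q''(z)^2\le\Delta(z)$ w.h.p., where $\Delta(z)=c_3L^2\beta(z)^2\sum_{\text{probes}}h_i^{-2}$ for a constant $c_3$. The function $\Delta$ costs $\tilde O(1)$ to evaluate. Its integral is $\tilde O(1)$, because every probe has $h_i\ge b/5$.

Let $r$ range over $D,2D,4D,\dots$, up to the bound $\tilde O(D^2)$ on $g^2$. Apply Lemma 2 to $w_q$, with $T=D^2$, $\sigma=0$, and $\pi$ giving $x_i$ mass proportional to $h_i^{-2}$. Using $\tilde O(D^2/r)$ points, it produces $w_q^{(r)}$ with error at most $\sqrt r$. These constructions cost $\tilde O(D^2)$ in total.

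Let $M$ be a sufficiently large constant multiple of $L^2$, and define
$$g^{(r)}=\max_q|w_q^{(r)}+w_q'|+\sqrt\Delta,\qquad \Lambda=M\Big(D+\sum_rr\,\mathbf 1\{g^{(r)}\ge2\sqrt r\}\Big).$$
At a fresh landmark, w.h.p. $g-\sqrt r\le g^{(r)}\le g+\sqrt r+2\sqrt\Delta$. The indicator thus equals one when $g^2\ge9r$, and zero when $\sqrt r>g+2\sqrt\Delta$. Consequently, w.h.p.
$$M(1+\ell)\lesssim\Lambda\lesssim M(D+L\ell+\Delta),\qquad \int\Lambda\,\mathrm d\bar\xi=\tilde O(D).\tag{7}$$

We can sample a Poisson process $(z_j)$ of intensity $\Lambda\bar\xi$ at cost $\tilde O(D^2)$. First keep a $\mathrm{Poisson}(MD)$ number of landmarks. Then, for each $r$, draw a $\mathrm{Poisson}(Mr)$ number and keep those with $g^{(r)}\ge2\sqrt r$. Each such check costs $\tilde O(D^2/r)$. Only $\tilde O(D)$ landmarks are kept, and we compute $a$ and $\Lambda$ at all of them. Step 5 explains how to obtain the probe coordinates.

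Apply (2), after conjugating by $\Sigma^{-1/2}$, to the landmarks satisfying (7). With high probability,
$$S'=I+\sum_j\frac{a(z_j)a(z_j)^\top}{\Lambda(z_j)}\quad\text{satisfies}\quad 0.9\,S'\preceq\Sigma\preceq1.1\,S'.\tag{8}$$

The matrix $S'$ is tractable. Indeed, $\sum_j1/\Lambda(z_j)=\tilde O(1)$ because $\Lambda\ge D$. The point-query rows of its factor have entries
$$\big\langle\psi(x_i)/h_i,\ \psi(z_j)/\sqrt{\Lambda(z_j)}\big\rangle_{\mathcal H}.$$
They form a product of two operators with Hilbert–Schmidt norms at most $D$ and $\tilde O(1)$, and so have nuclear norm $\tilde O(D)$. The $\tilde O(1)$ probe rows each have norm $\tilde O(D)$.

It remains to obtain the initial $S$. Run the construction with $\sqrt t\,a$ in place of $a$. For a power of two $t=1/\tilde O(D^2)$, we can take $S=I$. By (8), the output for $t$ is a valid input for $2t$. After $O(L)$ doublings, we have a function $\Lambda$ satisfying (7) and a tractable $S$ with $0.9S\preceq\Sigma\preceq1.1S$. We fix these for the rest of the round.

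**Step 3: conditioning from noisy products.** Suppose that, for a given vector $x$ and level $\theta$, we can draw from
$$\mathcal N(\Sigma x,\ \theta^2S).\tag{9}$$
Define
$$G=S_{22}-S_{21}S_{11}^{-1}S_{12},\qquad \Sigma'=\Sigma-\tfrac1{10}(0\oplus G),\qquad \Gamma=(\Sigma'^{-1})_{22}.$$
We have $0\oplus G\preceq S$ and $G^{-1}=(S^{-1})_{22}$. It follows that $0.8S\preceq\Sigma'\preceq1.1S$ and $\frac34G^{-1}\preceq\Gamma\preceq\frac54G^{-1}$. The covariance in (5) equals $\Gamma^{-1}+G/10$. Moreover, for $y=(Y_1,y_2)$,
$$\Sigma'^{-1}y=(\Sigma_{11}^{-1}Y_1,0)+\Sigma'^{-1}(0,y_2-y^*).\tag{10}$$
We apply Lemma 3 twice. In both applications, a polynomial starting level $\theta_0$ suffices w.h.p.

The *inner iteration* uses the matrix $\Sigma'$, with $H=S$, $c=0$, $x^*=\Sigma'^{-1}y$ and $\theta_*^2=\vartheta^2/5$. Its steps are draws from (9), shifted by known vectors. It returns a draw from $\mathcal N(\Sigma'^{-1}y,\vartheta^2\Sigma'^{-1}/10)$. Take its second block and add an independent $\mathcal N(0,\vartheta^2G^{-1})$ vector. By (10), the result has law
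$$\mathcal N\big(\Gamma(y_2-y^*),\ \vartheta^2(G^{-1}+\Gamma/10)\big).$$

These draws are exactly the steps required by an *outer iteration* with matrix $\Gamma$, $H=G^{-1}$, $c=1/10$, $x^*=y^*$ and $\theta_*^2=2$, where $y_2$ is the current iterate and $\vartheta$ the current level. Its output has law $\mathcal N(y^*,\Gamma^{-1}+G/10)$, which is (5). We have used $O(L^2)$ draws from (9) and $\tilde O(D^2)$ other operations.

**Step 4: implementing the products.** Consider a call to (9) in the ideal process. Its level satisfies $\theta\gtrsim\vartheta\gtrsim1$. By (10), its argument is
$$x=(\Sigma_{11}^{-1}Y_1,0)+\Sigma'^{-1}(0,y_2-y^*)+(x-\Sigma'^{-1}y).$$
By Lemma 3, each of the last two terms is conditionally Gaussian with second moment matrix at most $O(\theta^2)S^{-1}$. Together with (6), this shows that at a fresh landmark, w.h.p.
$$\big(a(z)^\top x\big)^2\lesssim L\theta^2(1+\ell(z)).\tag{11}$$

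Draw a new Poisson process $(z_j)$ of intensity $\Lambda\bar\xi$, and set
$$v_j=\frac{a(z_j)\,a(z_j)^\top x}{\Lambda(z_j)}.$$
Its conditional mean sum is exactly $(\Sigma-I)x$. By (7), (8) and (11), w.h.p.
$$L\sum_jv_jv_j^\top\preceq O\Big(\frac{L^2\theta^2}M\Big)\sum_j\frac{a(z_j)a(z_j)^\top}{\Lambda(z_j)}\preceq\tfrac12\theta^2S.$$

Also, $|x|$ and $\int|a|^4\mathrm d\bar\xi$ are polynomial w.h.p., so the conditional second moment in Proposition 2 is polynomial. That proposition, with $B=\theta^2S$, produces $X$ such that $x+X$ has law (9) up to negligible error.

The Gaussian part of $X$ is computed by (3). To draw $\lambda_j$, sample $\lambda\sim\mathcal N(0,L)$ and, if $-L\le\lambda<0$, reverse its sign with probability $|\lambda|/L$. The whole call costs $\tilde O(D^2)$.

**Step 5: evaluating the probes.** Apart from its explicit component in $\mathcal V$, the function $h_ia_i(z)$ of a probe equals $\beta(z)(\zeta_i'(z)+\eta_i)$. Here $\zeta_i'$ is a Gaussian process with kernel
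$$k'(z,z')=\frac{\langle\psi^\perp(z),\psi^\perp(z')\rangle_{\mathcal H}}{\beta(z)\beta(z')},$$
taken to be zero when the denominator vanishes. Each value of $k'$ costs $\tilde O(1)$.

The simulator inspects $\zeta_i'(z)+\eta_i$ only at kept landmarks, and it decides to keep a landmark before inspecting that value. There are $\tilde O(D)$ kept landmarks so far, arriving in $\tilde O(1)$ batches. We can therefore draw each batch from its conditional law given the earlier ones. The covariance matrix is $I+K'$, where $K'\succeq0$ has diagonal at most one, so Lemma 1(b) does this at cost $\tilde O(D^2)$.

Summing the negligible errors over all steps and rounds completes the proof. ∎

### B.4 Proof of Proposition 3

Let $Z_j$ be the tally plus the weight of the active objects that lie in the event, at the start of stage $j$. Correct answers leave this sum unchanged, so it changes only through subsampling.

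By Hoeffding's inequality, $Z_0$ is within $\sqrt L\,2^{-J}$ of the target probability. By its version for sampling without replacement, $|Z_j-Z_{j-1}|\le\sqrt L\,2^{j-J}W_j$. Each bound fails with probability at most $2e^{-2L}$. The final tally is within $W_J$ of $Z_J$, which proves the coverage claim.

Subsampling preserves the expected weight of every set of objects. Hence $\mathbb EW_j=\mu_j$, which gives the expected length. ∎

### B.5 Proof of Theorem 1

Let $J=\lfloor\log_4n\rfloor$, and construct $\mathcal V$ once using Lemma 4. We first analyse the algorithm with ideal queries and probes. Write $v=\|f\|_{\mathcal H}^2$. For $r>0$,
$$\Pr(\|f\|_{\mathcal H}\le r)\le e^{1/2}\,\mathbb Ee^{-v/(2r^2)}=\frac{e^{1/2}}{\sqrt{\det(I+C/r^2)}}\le\frac{2r}{\sqrt{\operatorname{tr}C}}.\tag{12}$$

**Step 1: the scale.** Work on the event $b^2\le2v+1/n$, and let $2^{-J}\le h\le1$. Then $b^2\le2v+h^2$. Average the squares of $O(L)$ probes at level $h$. Subtract $h^2$ and the mean of $\beta^2$ over $O(L/h^2)$ fresh landmarks, and call the result $U$. It is unbiased for $v$.

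Fix a sufficiently small $\epsilon_p>0$, depending only on $p$. With suitable constants in the sample sizes, chi-squared and Bernstein bounds give
$$\operatorname{Var}U\le\epsilon_p^2(v+h^2)^2,\qquad |U-v|\le\epsilon_p(v+h^2)\ \text{ w.h.p.}\tag{13}$$

Try $h=1,\frac12,\dots,2^{1-J}$ in turn, and stop when $U\ge h^2$. With high probability, stopping implies $v\ge h^2/2$, and continuing implies $v\le2h^2$. Every level reached thus has $b^2\le17h^2$, as required in Appendix B.3.

If the search never stops, define $R=\|f\|_{\mathcal H}$. The algorithm will not need this value. Otherwise, draw independent copies $U_0,\dots,U_L$ at the final level and define
$$R^{-p}=U_0^{-p/2}\sum_{m=0}^L\binom{-p/2}{m}\prod_{i=1}^m\Big(\frac{U_i}{U_0}-1\Big).\tag{14}$$
Set $R=1$ if this expression is undefined or not positive.

Each $U_i$ has relative error at most $3\epsilon_p$ w.h.p., and then $\|f\|_{\mathcal H}/2\le R\le2\|f\|_{\mathcal H}$. Given such a $U_0$, the expectation of the right side of (14) is a truncated binomial series, equal to $v^{-p/2}(1+O(2^{-L}))$. By (13) and independence, its $L^2$ norm is $O(v^{-p/2})$. By Cauchy–Schwarz, the exceptional outcomes contribute negligibly relative to $v^{-p/2}$. Equation (1) therefore gives, w.h.p. over $\mathcal V$,
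$$4^p\Pr(E\mid\mathcal V)=\mathbb E_u\int_0^1\big(\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}\big)_+^p\,\nu(\mathrm d\alpha)+\text{negligible}.\tag{15}$$

**Step 2: the inner sieve.** Given a threshold $y$ and $D=2^j$, we bracket $P(f\le y)$ by a sieve of depth $j$ on points $X\sim P$. Its $i$-th test computes an estimate of $f(X)$ with error at most $2^{-i}$ w.h.p. It answers *undecided* if the estimate is within $2^{-i}$ of $y$, and otherwise reports on which side it lies. There are two cases.

- If $4^i\le D$, apply Lemma 2 to $f$ with $\pi=\xi$, $T=1$, $m=O(L^24^i)$ and $\sigma=m^{-1/2}$. This takes $m=\tilde O(D)$ queries, whose precisions sum to $m^2=\tilde O(D^2)$. Evaluating the approximation at the at most $4^{j-i}$ active points costs $\tilde O(D^2)$.
- If $4^i>D$, query each active point with $h=2^{-i}/\sqrt L$. There are at most $4^{j-i}<D$ such points, and their precisions sum to at most $LD^2$.

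The inner sieve thus uses $O(L)$ rounds, $\tilde O(D)$ queries of total precision $\tilde O(D^2)$, and $\tilde O(D^2)$ other operations.

Given $f$, $y$ and the approximations from Lemma 2, its objects are independent, so Proposition 3 applies. The accuracy of the estimates does not depend on $y$, which may therefore depend on $f$. The interval is correct w.h.p. An undecided $i$-th test implies $|f(X)-y|\le2^{1-i}$. Up to a term of negligible mean, the expected length given $f$ and $y$ is at most
$$4\sqrt L\,2^{-j}\Big(1+\sum_{i=1}^j2^i\,P\big(|f-y|\le2^{2-i}\big)\Big).\tag{16}$$

**Step 3: the outer sieve.** Run a sieve of depth $J$ for the event $E$. An object consists of $(f,\alpha,s,t)$ and all the randomness of its tests. Given $\mathcal V$, the objects are independent and identically distributed.

If the scale search has not yet stopped, test $T_j$ tries the level $h=2^{-j}$. It answers *undecided* if the search still continues. Otherwise, it computes $R$ if this has not been done, and brackets $P(f\le Rt)$ and $Q(f\le Rs)$ by inner sieves of depth $j$. It answers *undecided* if $\alpha$ lies in either interval. In all other cases the intervals determine whether $E$ holds, and the answer is correct w.h.p.

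We now bound the probability that $T_j$ is undecided. If the search continues, then w.h.p. $\|f\|_{\mathcal H}\le2^{1-j}$. By (12), this has probability $O(2^{-j}/\sqrt{\operatorname{tr}C})$.

If the search has stopped, then w.h.p. $\|f\|_{\mathcal H}\ge2^{-j-1}$ and $R\ge\|f\|_{\mathcal H}/2$. The intervals are defined without reference to $\alpha$, so $\alpha$ falls in them with probability at most $C_\nu$ times their expected total length. The variable $t$ is independent of $f$ and of the scale search, and its density is at most $p/4$. Hence
$$\mathbb E_t\,P\big(|f-Rt|\le2^{2-i}\big)\le p\,2^{1-i}/R,$$
and the same holds for $Q$ and $s$. Substituting in (16), and summing (12) over dyadic values of $\|f\|_{\mathcal H}$, bounds the expected length by
$$\tilde O(2^{-j})\Big(1+\mathbb E\big[\|f\|_{\mathcal H}^{-1}\mathbf 1\{\|f\|_{\mathcal H}\ge2^{-j-1}\}\big]\Big)=\tilde O\Big(\frac{2^{-j}}{\sqrt{\operatorname{tr}C}}\Big).$$

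Thus $\mu_j=\tilde O(C_\nu2^{-j}/\sqrt{\operatorname{tr}C})$. By Proposition 3, the outer interval contains $\Pr(E\mid\mathcal V)$ w.h.p. and has expected length $\tilde O(C_\nu/\sqrt{n\operatorname{tr}C})$.

Repeat the procedure with $P$ and $Q$ exchanged. Add the two intervals, multiply by $4^p$, and widen the result by $1/n$ on each side. By (15), this interval contains $\Theta$ w.h.p.

**Step 4: simulation and cost.** Up to the end of $T_j$, an object has made $\tilde O(2^j)$ queries of total precision $\tilde O(4^j)$. They include $O(L^2)$ probes and occupy $O(L^2)$ rounds. By Appendix B.3, we can therefore simulate $T_j$ at cost $\tilde O(4^j)$.

This test is run at most $4^{J-j}$ times, so the total cost is $\tilde O(4^J)=\tilde O(n)$. Simulating every object changes the law of the output by a negligible total variation distance. The length of the interval is always $\tilde O(1)$, so both the coverage and the bound on the expected length are preserved. ∎
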